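# Minimax Bounds for Boosted Trees at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that least-squares gradient boosting with randomly split, piecewise constant trees of fixed depth attains the minimax rate of regression on mixed Sobolev classes of every order, and on ordinary Sobolev classes up to a logarithmic factor. The target needs no boundary conditions, the covariates may be dependent, and only the stopping time is tuned.

## 1 Introduction

Refitting residuals is known to exploit high orders of smoothness for several smooth base learners: smoothing splines (Bühlmann and Yu, 2003); kernel smoothers (Park et al., 2009); and reproducing kernels, under source conditions on the target (Blanchard and Mücke, 2018). In practice the base learner is usually a piecewise constant tree (Friedman, 2001). Tree boosting has a consistency theory (Zhang and Yu, 2005) and has been described through kernels and limiting dynamics (Ustimenko et al., 2023; Dombry and Duchamps, 2024). Cai et al. (2020) give rates for boosted random histograms, which use at most two derivatives and are slower than minimax.

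More is known for other tree ensembles. Mondrian forests are minimax up to smoothness two, with the boundary excluded at the top of this range (Mourtada et al., 2020). Higher orders can be reached by adding an explicit debiasing or extrapolation step (Cattaneo et al., 2023; Cai et al., 2023). Recent work also studies the spectra of ensembles (Vu and Watson, 2026) and ridge regression on the leaves of random trees (*Refit or Average?*, 2027).

We know of no counterpart for trees of the theorem of Bühlmann and Yu. The question is whether residual refitting alone lets step functions use arbitrarily many derivatives. If it does not, a smooth target calls for a smooth base learner. If it does, one fixed kind of tree serves for all orders. We show that it does when the splits are random. Suppose the target has interactions of order at most $D$ and mixed smoothness $s$. Then trees of depth $D$ achieve the optimal squared error
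$$\big((\log n)^{D-1}/n\big)^{2s/(2s+1)}$$
from $n$ samples, for every integer $s\ge1$. In particular, boosted stumps achieve $n^{-2s/(2s+1)}$ for additive models.

The question is motivated in part by McCane and Szymanski (2018). They let each layer of a network approximate the rescaled residual of the earlier layers, so that the error factors multiply. Their argument requires the rescaled residual to remain in the original Sobolev ball, which is not true in general, and we use none of their theorems. We use an analogous recursion and let each pass consume two derivatives. The main work is to show that it can be repeated indefinitely for trees, up to the boundary and with empirical leaf means.

## 2 Definitions

We write $\lesssim$ for inequality up to a constant. Constants may depend on $d,p,\sigma,M,\alpha$ and a bound on the smoothness norm of $f$, all defined below. They never depend on $n$, $t$ or $\nu$. We take $n\ge3$.

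**Definition 1 ($P$)** The regression model. The inputs $X_1,\dots,X_n$ have law $P$ on $Q=[0,1]^d$, with a density $p\in C^\infty(Q)$ satisfying $0<p_-\le p\le p_+$. The pairs $(X_i,Y_i)$ are i.i.d., and
$$Y_i=f(X_i)+\xi_i,\qquad |f|\le M,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]\le\sigma^2 .$$
Let $P_0$ be Lebesgue measure and $P_n$ the empirical measure. The $L^2$ norms for $P_0,P,P_n$ are $\|\cdot\|_0,\|\cdot\|_P,\|\cdot\|_n$. We identify $L^2(P_n)$ with $\mathbb R^n$, and write $[h]$ for $h$ clipped to $[-M,M]$.

**Definition 2 ($\mu$)** A random tree of depth $D\le d$. Each internal node picks a coordinate uniformly among those not used by its ancestors, and a threshold uniformly in $[0,1]$. The nodes of one level may choose independently or share their choice.

A leaf is a *cell* $c=(S,\epsilon,\theta)$, where $|S|=D$, $\epsilon\in\{0,1\}^S$ and $\theta\in[0,1]^S$. It is the box on which, for $i\in S$, we have $x_i\le\theta_i$ if $\epsilon_i=0$ and $x_i>\theta_i$ if $\epsilon_i=1$. Its volume is $|c|$. The expected sum of a function $w$ over the leaves is
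$$\int w\,d\mu:=\binom dD^{-1}\sum_{S,\epsilon}\int_{[0,1]^S} w(S,\epsilon,\theta)\,d\theta .$$
In particular, $\int 1_c(x)\,d\mu(c)=1$ for every $x$.

**Definition 3 ($F_t$)** Gradient boosting with learning rate $0<\nu\le1$. Draw independent random trees. For $y\in\mathbb R^n$, let $\Pi_ty$ be the function equal, on each leaf of tree $t$, to the mean of the $y_i$ in that leaf. It is zero on empty leaves. Set
$$F_0=0,\qquad F_{t+1}=F_t+\nu\,\Pi_t(Y-F_t).$$
The training time is $\tau=\nu t$, and we always assume $\tau\ge1$.

**Definition 4 ($W^\alpha$)** The smoothness classes. Let $e_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy
$$e_k^2\le2k+1,\qquad -(x(1-x)e_k')'=k(k+1)e_k .$$
For $j\in\mathbb N_0^d$ put $e_j(x)=\prod_i e_{j_i}(x_i)$ and $\omega_j=\prod_i(1+j_i)$. Unless stated otherwise, $j$ ranges over indices with at most $D$ nonzero entries.

These $e_j$ span the space $V\subset L^2(P_0)$ of sums of functions of $D$ variables. Let $V_R$ be the span of those with $\omega_j\le R$. The class $W^\alpha$ consists of all $h=\sum_j h_je_j\in V$ for which
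$$\|h\|_{W^\alpha}^2=\sum_j\omega_j^{2\alpha}h_j^2<\infty .$$
Its members are bounded when $\alpha>1$. Theorem 8 relates it to the classical Sobolev classes. Finally, put
$$\rho_n(\alpha)=\big((\log n)^{D-1}/n\big)^{2\alpha/(2\alpha+1)},\qquad \tau_n(\alpha)=\rho_n(\alpha)^{-1/\alpha}.$$

**Definition 5 ($K_\gamma$)** The forest operators. For $\gamma\in\{P_0,P,P_n\}$, a function $h$ on $Q$ and a function $w$ on cells, put
$$T_\gamma h(c)=\frac{1}{\gamma(c)}\int_c h\,d\gamma,\qquad Uw(x)=\int w(c)1_c(x)\,d\mu(c),\qquad |w|_\gamma^2=\int w(c)^2\gamma(c)\,d\mu(c),$$
with $0/0=0$. We again abbreviate the subscripts to $0,P,n$.

The maps $T_\gamma$ and $U$ are adjoint for the norms $\|\cdot\|_\gamma$ and $|\cdot|_\gamma$, and they are contractions by Jensen's inequality. Thus $K_\gamma=UT_\gamma$ is self-adjoint on $L^2(\gamma)$, with spectrum in $[0,1]$. The mean of $\Pi_t$ over the random tree is $K_n$.

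**Definition 6 ($\bar F_t$)** The mean path. Put
$$\phi_k(\lambda)=\nu\sum_{i<k}(1-\nu\lambda)^i,\qquad G_k=UT_n\phi_k(K_n),\qquad \bar F_t=G_tY .$$
This is boosting with $K_n$ in place of $\Pi_t$, and $I-G_k=(I-\nu K_n)^k$.

For $k\le t$ and $\lambda\in[0,1]$ we have $\phi_k(\lambda)\le\tau$, $\lambda\phi_k(\lambda)\le1$ and $(1-\nu\lambda)^t\le e^{-\tau\lambda}$. The spectral theorem therefore gives the following bounds, the first for each fixed $i\ge0$:
$$\|(I-G_t)K_n^iUw\|_n\lesssim\tau^{-i-1/2}|w|_n,\qquad |T_n\phi_t(K_n)Uw|_n\le|w|_n, \tag{1}$$
$$\|G_ky\|_n^2\le\langle y,G_ky\rangle_n\le\|y\|_n^2,\qquad |T_n\phi_k(K_n)y|_n^2\le\tau\langle y,G_ky\rangle_n. \tag{2}$$

## 3 Risk Bounds

We begin from an eigenvalue calculation of Anderson and Darling (1952), restated in terms of stumps.

**Theorem 1 (after Anderson and Darling, 1952)** *For $d=D=1$, we have $K_0e_0=e_0$ and $K_0e_k=e_k/(k(k+1))$ for $k\ge1$.*

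**Proof** By definition,
$$K_0h(x)=\int_x^1\frac1\theta\int_0^\theta h\;d\theta+\int_0^x\frac1{1-\theta}\int_\theta^1h\;d\theta .$$
Constants are fixed. For $k\ge1$, Legendre's equation gives $\int_0^xe_k=-x(1-x)e_k'(x)/(k(k+1))$. Hence
$$(K_0e_k)'(x)=-\frac1{x(1-x)}\int_0^xe_k=\frac{e_k'(x)}{k(k+1)} .$$
Both $K_0e_k$ and $e_k$ have mean zero, and the claim follows. ∎

For general $d$ and fixed $S$, the operator acts in this way on each coordinate in $S$ and averages over the others. So $K_0$ vanishes on $V^\perp$, and on $V$
$$K_0e_j=\lambda_je_j,\qquad \lambda_j=\Pr(S\supseteq\operatorname{supp}j)\prod_{i:\,j_i>0}\frac1{j_i(j_i+1)}\asymp\omega_j^{-2}.$$

Let $q_{c,R}$ be $1_c$ minus its $L^2(P_0)$ projection onto $V_R$. Every $1_c$ lies in $V$, and $\lambda_j=\int\langle1_c,e_j\rangle_0^2/|c|\,d\mu$. Counting lattice points under a hyperbola and summing over dyadic ranges gives, for $R\ge1$,
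$$\dim V_R\lesssim R(1+\log R)^{D-1},\qquad \int\frac{\|q_{c,R}\|_0^2}{|c|}\,d\mu=\sum_{\omega_j>R}\lambda_j\lesssim\frac{(1+\log R)^{D-1}}R. \tag{3}$$

For a general design the eigenfunctions are not explicit, but the forest can still be inverted at the cost of two derivatives. The proof uses the principle that inverses of nearly banded matrices are nearly banded (Demko et al., 1984; Jaffard, 1990). We prove the version that we need.

**Theorem 2 (Inverting the Forest)** *There is a linear map $J$, bounded from $W^{\beta+2}$ to $W^\beta$ for every $\beta\ge0$, such that for $h\in W^2$*
$$K_PJh=h,\qquad |T_PJh|_P\lesssim\|h\|_{W^1}.$$

**Proof** The map $Z:e_j\mapsto\lambda_j^{-1/2}T_0e_j$ is an isometry from $V$ into the functions on cells with norm $|\cdot|_0$. On $V$ we have $T_0=ZK_0^{1/2}$, and taking adjoints gives
$$U=K_0^{1/2}Z^*. \tag{4}$$
Let $A:V\to V$ be multiplication by $p$ followed by projection onto $V$. Put $a(c)=|c|/P(c)$ and $B=Z^*aZ$. Since $1_c\in V$, we have $T_Ph=a\,T_0Ah$ for $h\in V$. Thus, on $V$,
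$$K_P=K_0^{1/2}BK_0^{1/2}A,\qquad p_-\le A\le p_+,\qquad p_+^{-1}\le B\le p_-^{-1}.$$
Define $J=A^{-1}K_0^{-1/2}B^{-1}K_0^{-1/2}$. Since $K_0^{-1/2}$ maps $W^{\beta+1}$ boundedly to $W^\beta$, boundedness of $J$ follows once $A^{-1}$ and $B^{-1}$ are bounded on every $W^\beta$.

Call an operator $H$ on $V$ *$k$-banded* if $\langle He_j,e_{j'}\rangle_0=0$ whenever $|j-j'|_\infty>k$. Call it *nearly banded* if, for every $N$, there are $k$-banded operators $H_k$ with $\|H-H_k\|=O(k^{-N})$.

*The operators $A$ and $B$ are nearly banded.* By Jackson's theorem, a $C^\infty$ function on a closed cube is uniformly within $O(k^{-N})$ of a polynomial of degree at most $k$ in each variable. Multiplication by such a polynomial raises each degree by at most $k$ and is symmetric, so it is $k$-banded. This settles $A$.

For $B$, fix $S$ and $\epsilon$. Then
$$T_0h(S,\epsilon,\theta)=\int_Qh(x(\theta,u))\,du,$$
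where $x_i$ equals $\theta_iu_i$ if $\epsilon_i=0$, equals $\theta_i+(1-\theta_i)u_i$ if $\epsilon_i=1$, and equals $u_i$ if $i\notin S$. This formula shows that $a=1/T_0p$ is $C^\infty$ in $\theta$ on the closed cube. It also shows that $T_0e_j$ is a polynomial of degree at most $j_i$ in $\theta_i$.

For each $(S,\epsilon)$, replace $a$ by its polynomial approximation $a_k$. This changes $B$ by $O(k^{-N})$. The map $U$ integrates $\theta_i$ over $[x_i,1]$ or $[0,x_i]$, so $Ua_kT_0e_j$ has degree at most $j_i+k+1$ in $x_i$. By symmetry, $Z^*a_kZ$ is $(k+1)$-banded.

*Their inverses are nearly banded.* Scale either operator so that it equals $I-H$ with $\|H\|<1$. For large $k$, the norms $\|H_k\|$ are bounded away from one. The operator $\sum_{i<k}H_k^i$ is $k^2$-banded. It differs from $(I-H_k)^{-1}$ by an exponentially small amount, and hence from $(I-H)^{-1}$ by $O(k^{-N})$. Here $N$ is arbitrary.

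*Nearly banded operators are bounded on $W^\beta$.* A $k$-banded $H$ has at most $(2k+1)^d$ nonzero diagonals, each with entries at most $\|H\|$. Along them $\omega_j\le(1+k)^d\omega_{j'}$. Its norm on $W^\beta$ is therefore at most $(2k+1)^{d+d\beta}\|H\|$. For a nearly banded $H$, apply this to each term of
$$H=H_1+\sum_{i\ge0}(H_{2^{i+1}}-H_{2^i}),$$
with $N>d+d\beta$.

Finally, $K_PJh=h$ by construction, and
$$|T_PJh|_P^2=\langle Jh,h\rangle_P=\langle AJh,h\rangle_0=\langle B^{-1}K_0^{-1/2}h,K_0^{-1/2}h\rangle_0\lesssim\|h\|_{W^1}^2 .\qquad∎$$

We can now run the recursion on the residual. The residual of a target $g=K_PJg$ behaves like $\tau^{-1}Jg$, and $Jg$ is a target of the same kind. Passing from $K_P$ to $K_n$ costs only a nearly parametric error at each pass.

For $f\in W^\alpha$, let $g$ denote the $L^2(P_0)$ projection of $f$ onto $V_{\sqrt\tau}$. Then
$$\|f-g\|_0^2\lesssim\tau^{-\alpha},\qquad \|g\|_{W^\beta}^2\lesssim\tau^{(\beta-\alpha)_+}. \tag{5}$$

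**Theorem 3 (Residual Decay)** *For every $\alpha>0$ and $f\in W^\alpha$,*
$$\mathbb E\|(I-G_t)g\|_n^2\lesssim\tau^{-\alpha}+(\log n)^D/n .$$

**Proof** We first show that, for a fixed $h\in L^2(P)$,
$$\mathbb E|(T_P-T_n)h|_n^2\lesssim\|h\|_P^2(\log n)^D/n. \tag{6}$$
Given that a cell contains $N_c\ge1$ sample points, its empirical mean is unbiased and has variance $\operatorname{Var}(h\mid c)/N_c$. Also $\Pr(N_c\ge1)\le\min\{1,nP(c)\}$. The left side of (6) is thus at most
$$\int\operatorname{Var}(h\mid c)\min\Big\{\frac1n,P(c)\Big\}d\mu\le\int h(x)^2\int1_c(x)\min\Big\{1,\frac1{nP(c)}\Big\}d\mu(c)\,dP(x).$$
Given $S$, the $D$ split sides of the cell containing $x$ have independent lengths, each with density at most $2$. Use $\min\{1,y\}\le y^{1-\delta}$ with $\delta=1/\log n$. The inner integral is at most $(np_-)^{\delta-1}(2/\delta)^D$, which proves (6).

Let $l\ge0$ be the least integer with $2l+1\ge\alpha$. Put
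$$g_k=J^kg,\qquad u_k=T_Pg_{k+1},\qquad \delta_k=(T_P-T_n)g_{k+1}.$$
Since $g$ is a polynomial, each $g_k$ lies in every $W^\beta$. Almost surely on the sample, $g_k=Uu_k=K_ng_{k+1}+U\delta_k$. Substituting this identity into itself gives
$$g=\sum_{k<l}K_n^kU\delta_k+K_n^lUu_l .$$

Apply $I-G_t$ and use (1) on each term. By Theorem 2 and (5),
$$\mathbb E|u_l|_n^2=|u_l|_P^2\lesssim\|g_l\|_{W^1}^2\lesssim\|g\|_{W^{2l+1}}^2\lesssim\tau^{2l+1-\alpha}.$$
So the last term contributes $O(\tau^{-\alpha})$.

For $k<l$ we have $2k+2-\alpha<1$, so $\|g_{k+1}\|_P^2\lesssim\|g\|^2_{W^{2k+2}}\lesssim\tau$. By (6), term $k$ contributes $O(\tau^{-2k}(\log n)^D/n)$. ∎

The next theorem adds the label noise and the randomness of the trees.

**Theorem 4 (Risk on the Sample)** *For every $\alpha>0$ and $f\in W^\alpha$,*
$$\mathbb E\|F_t-f\|_n^2\lesssim\tau^{-\alpha}+\frac{\sqrt\tau(1+\log\tau)^{D-1}}n+\frac{(\log n)^D}n+\nu .$$
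*The same bound without the term $\nu$ holds for $\bar F_t$.*

**Proof** On the sample, $\bar F_t-f=G_t\xi-(I-G_t)f$. Theorem 3 and (5) bound the second term.

For the first term, take $R=\sqrt\tau$, and let $H$ be the orthogonal projection in $L^2(P_n)$ onto the restrictions of functions in $V_R$. Since $G_t\le I$ and $G_t\le\tau K_n$,
$$\operatorname{tr}G_t\le\dim V_R+\tau\operatorname{tr}\big((I-H)K_n\big)\le\dim V_R+\tau\int_{N_c\ge1}\frac{\sum_iq_{c,R}(X_i)^2}{N_c}\,d\mu .$$
Let $N'$ count the sample points other than $X_i$ in $c$. It is independent of $X_i$, and
$$\frac{1_{N_c\ge1}}{N_c}\le\frac2{1+N'},\qquad \mathbb E\frac1{1+N'}\le\frac1{nP(c)} .$$
The expected integrand is therefore at most $2\|q_{c,R}\|_P^2/P(c)$. By (3),
$$\mathbb E\langle\xi,G_t\xi\rangle_n\le\frac{\sigma^2}n\,\mathbb E\operatorname{tr}G_t\lesssim\frac{\sqrt\tau(1+\log\tau)^{D-1}}n. \tag{7}$$
Together with (2), this proves the bound for $\bar F_t$.

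Now put $y_k=Y-F_k$ on the sample, and $\zeta_k=\nu(\Pi_k-K_n)y_k$. Subtracting the recursions for $F_t$ and $\bar F_t$ gives, as functions on $Q$,
$$F_t-\bar F_t=\sum_{k<t}(I-G_{t-1-k})\zeta_k. \tag{8}$$
Conditionally on the data, the summands are martingale differences.

On the sample $\Pi_k$ is an orthogonal projection, so
$$\|y_{k+1}\|_n^2=\|y_k\|_n^2-(2\nu-\nu^2)\|\Pi_ky_k\|_n^2 .$$
Summing over $k$ gives
$$\nu^2\sum_{k<t}\|\Pi_ky_k\|_n^2\le\nu\|Y\|_n^2. \tag{9}$$
Each $\zeta_k$ is $\nu\Pi_ky_k$ minus its conditional mean, and $I-G_{t-1-k}$ is a contraction on the sample. Hence $\mathbb E\|F_t-\bar F_t\|_n^2\le\nu(M^2+\sigma^2)$. ∎

To pass to new inputs we use two published inequalities.

*Relative deviations* (Anthony and Shawe-Taylor, 1993). Suppose a class of sets picks out at most $\mathfrak s$ subsets of any $2n$ points. Then
$$\Pr\Big(\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>\delta\Big)\le4\mathfrak s\,e^{-n\delta^2/4}.$$
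Consequently, if $\mathfrak s\le(2n+1)^v$ with $v\ge1$, then with probability at least $1-1/n$ every set in the class satisfies
$$P(E)\le2P_n(E)+Cv(\log n)/n. \tag{10}$$

*Matrix Chernoff bounds* (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$. Suppose the spectrum of $\mathbb E\Sigma$ lies in $[m_-,m_+]$. Then, for $y\ge2em_+$,
$$\Pr(\lambda_{\min}(\Sigma)\le m_-/2)\le Ne^{-m_-/(8b)},\qquad \Pr(\lambda_{\max}(\Sigma)\ge y)\le N2^{-y/b}. \tag{11}$$

**Theorem 5 (Comparison of Norms)** *There is an event $\mathcal E$, depending only on the inputs and of probability $1-O(1/n)$, on which the following hold for all bounded $w$.*

*(a) Every cell containing a sample point has $P(c)\lesssim(\log n)P_n(c)$.*

*(b) If $h_*$ is $Uw$ minus its $L^2(P_0)$ projection onto $V_{n^4}$, then $\|h_*\|_n^2\le|w|_0^2/n^2$.*

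*(c) $\|Uw\|_P^2\lesssim\|Uw\|_n^2+(\log n)^{D+1}|w|_P^2/n$.*

**Proof** For (a), apply (10) to boxes, with $v=2d$, and use $P_n(c)\ge1/n$.

For (b), we have $h_*(x)=\int w(c)q_{c,n^4}(x)\,d\mu$ at every $x$. By Cauchy–Schwarz,
$$\|h_*\|_n^2\le|w|_0^2\int\frac{\|q_{c,n^4}\|_n^2}{|c|}\,d\mu .$$
By (3), the integral has expectation $O((\log n)^{D-1}/n^4)$. Markov's inequality gives (b).

For (c), put $z(x)=(\sqrt{\lambda_j}e_j(x))_{\omega_j\le n^4}$. This vector has $O(n^5)$ entries, and $e_k^2\le2k+1$ gives $|z(x)|^2\lesssim(\log n)^D$. By (4), $Uw-h_*=\langle v,z\rangle$ for a vector $v$ with $|v|\le|w|_0$.

Let $\eta=C_0(\log n)^{D+1}/n$ and $\Gamma=\mathbb E\,z(X_1)z(X_1)^\top+\eta I$. The matrices
$$n^{-1}\Gamma^{-1/2}\big(z(X_i)z(X_i)^\top+\eta I\big)\Gamma^{-1/2}$$
have expected sum $I$ and norms $O(1/(C_0\log n))+1/n$. Take $C_0$ large. By (11), with probability $1-O(1/n)$,
$$\|\langle v,z\rangle\|_P^2\le2\|\langle v,z\rangle\|_n^2+2\eta|v|^2\qquad\text{for all }v.$$
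Also $\|h_*\|_P^2\lesssim|w|_0^2/n^8$ by (4). Combine these bounds with (b) and $|w|_0\asymp|w|_P$. ∎

**Theorem 6 (Prediction Risk)** *Let $\alpha>0$, $f\in W^\alpha$ and $\tau\le n/(\log n)^{D+2}$. Then*
$$\mathbb E\|[F_t]-f\|_P^2\lesssim\tau^{-\alpha}+\frac{\sqrt\tau(1+\log\tau)^{D-1}}n+\frac{(\log n)^{D+2}}n+\nu\log n .$$
*In particular, if $\alpha>1/2$, $\nu\le1/n$ and $\tau\asymp\tau_n(\alpha)$, the risk is $O(\rho_n(\alpha))$.*

**Proof** Because of the clipping, the complement of $\mathcal E$ contributes $O(1/n)$. On $\mathcal E$ we bound the unclipped error.

Any function $T_ny$ vanishes on empty cells, so (a) gives $|T_ny|_P^2\lesssim(\log n)|T_ny|_n^2$. Combine this with (c), (2) and the bound on $\tau$. For $k\le t$ and all $y$, we obtain
$$\|G_ky\|_P^2\lesssim\Big(1+\frac{\tau(\log n)^{D+2}}n\Big)\langle y,G_ky\rangle_n\lesssim\langle y,G_ky\rangle_n. \tag{12}$$

Decompose the error of the mean path as
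$$\bar F_t-f=G_t\xi+G_t(f-g)+(g-f)+(G_tg-g).$$
The first term is bounded by (12) and (7). The second and third are bounded by (12) and (5).

For the fourth, recall from the proof of Theorem 3 that $g=Uu_0$. By Theorem 2 and (5),
$$\mathbb E|u_0|_n^2=|u_0|_P^2\lesssim\tau^{(1-\alpha)_+}. \tag{13}$$
We have $G_tg-g=U(w-u_0)$ with $w=T_n\phi_t(K_n)Uu_0$, and $|w|_n\le|u_0|_n$ by (1). Parts (c) and (a) give
$$\mathbb E\,1_{\mathcal E}\|G_tg-g\|_P^2\lesssim\mathbb E\|(I-G_t)g\|_n^2+\frac{(\log n)^{D+2}}n\,(1+\tau^{1-\alpha}).$$
By Theorem 3 and the bound on $\tau$, this is $O(\tau^{-\alpha}+(\log n)^{D+2}/n)$.

It remains to bound (8) in $L^2(P)$. By (12), its $k$th summand has squared norm $O(\|\zeta_k\|_P^2+\|\zeta_k\|_n^2)$. By (a), $\|\Pi_ky_k\|_P^2\lesssim(\log n)\|\Pi_ky_k\|_n^2$. Martingale orthogonality and (9) now give
$$\mathbb E\,1_{\mathcal E}\|F_t-\bar F_t\|_P^2\lesssim\nu\log n .$$

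For the last claim, $\alpha>1/2$ implies that $\tau\asymp\tau_n(\alpha)$ satisfies the bound on $\tau$ for large $n$. The first two terms are then of order $\rho_n(\alpha)$, and the others are smaller. ∎

Rougher targets need a training time beyond this range. We cover them at the cost of a further logarithmic factor.

**Theorem 7 (Prediction Risk, $\alpha\le1/2$)** *Let $0<\alpha\le1/2$, $f\in W^\alpha$, $\nu\le n^{-3}$ and $\tau\asymp\tau_n(\alpha)$. Then*
$$\mathbb E\|[F_t]-f\|_P^2\lesssim\rho_n(\alpha)(\log n)^{3/2}.$$

**Proof** Write $\rho=\rho_n(\alpha)$ and $R=\sqrt{\tau\log n}$, so that $R\le n$ for large $n$. Events of probability $O(1/n)$ may again be ignored, and we work on $\mathcal E$.

Since $U$ is a contraction, (a) and (2) give $\|G_ky\|_P^2\lesssim\tau(\log n)\|y\|_n^2$. Using this in place of (12) bounds the expected squared norm of (8) by $O(\nu\tau\log n)=O((\log n)/n)$. So it suffices to treat $\bar F_t=Uw$, where $w=T_n\phi_t(K_n)Y$.

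Split $Y=\xi+(f-g)+Uu_0$. Equations (1), (2), (5), (7) and (13) give $\mathbb E|w|_n^2\lesssim\tau\rho$. By (a),
$$\mathbb E\,1_{\mathcal E}|w|_0^2\lesssim R^2\rho. \tag{14}$$

Write $Uw=h_1+h_2+h_*$, where $h_1$ collects the terms with $\omega_j\le R$ and $h_2$ those with $R<\omega_j\le n^4$. By (4) and (b),
$$\|h_2+h_*\|_P^2+\|h_*\|_n^2\lesssim|w|_0^2/R^2 .$$
Also $h_2=\langle v,z\rangle$ with $|v|\le|w|_0$, where now $z=(\sqrt{\lambda_j}e_j)_{R<\omega_j\le n^4}$.

Let $\Omega=\{x:|z(x)|^2\le n/(R^2\log n)\}$. Markov's inequality and (3) give $P(Q\setminus\Omega)\lesssim R(\log n)^D/n$. The matrices $n^{-1}1_\Omega(X_i)z(X_i)z(X_i)^\top$ have norm at most $1/(R^2\log n)$, and their expected sum has norm $O(R^{-2})$. By (11), with probability $1-O(1/n)$,
$$\|h_21_\Omega\|_n^2\lesssim|w|_0^2/R^2 .$$

Next consider the sets $\{x\in\Omega:|[h](x)-f(x)|>y\}$ for $h\in V_R$ and $y>0$. We have
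$$\{[h]-f>y\}=\{h-f-y>0\}\cap\{M-f-y>0\},$$
and similarly for the other sign. Each of these four sets is the positivity set of a function in a fixed vector space of dimension at most $\dim V_R+2$. So (10) applies with $v=4(\dim V_R+2)$. Integrating it against $2y\,dy$ over $[0,2M]$ gives
$$\|([h_1]-f)1_\Omega\|_P^2\lesssim\|(h_1-f)1_\Omega\|_n^2+R(\log n)^D/n .$$

Combining the last four displays with the bound on $P(Q\setminus\Omega)$,
$$\|[\bar F_t]-f\|_P^2\lesssim\|\bar F_t-f\|_n^2+|w|_0^2/R^2+R(\log n)^D/n .$$
The first two terms have expectation $O(\rho)$, by Theorem 4 and (14). The third is of order $\rho(\log n)^{3/2}$. ∎

The final theorem removes the need to know the smoothness and states the result for the classical classes. Its lower bound is the familiar one for tensor product models (compare Lin, 2000). We include the short argument.

**Theorem 8 (Adaptive Minimax Rates)** *Run boosting with $\nu=n^{-3}$. Among the powers of two $t$ with $1\le\nu t\le2n^2$, choose the one for which $[F_t]$ has least squared error on an independent validation sample of size $n$. Call the result $\hat F$. For every integer $s\ge1$, the following hold.*

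*(a) If $f\in V$ and $\sum_{k\in\{0,\dots,s\}^d}\|\partial^kf\|_0^2\le M^2$, then*
$$\mathbb E\|\hat F-f\|_P^2\lesssim\big((\log n)^{D-1}/n\big)^{2s/(2s+1)} .$$
*With Gaussian noise of variance $\sigma^2>0$, no estimator has worst-case risk of smaller order on this class.*

*(b) If $D=d$ and $\sum_{|k|_1\le s}\|\partial^kf\|_0^2\le M^2$, then*
$$\mathbb E\|\hat F-f\|_P^2\lesssim\big((\log n)^{d-1}/n\big)^{2s/(2s+d)}$$
*when $s>d/2$. For $s\le d/2$ the bound holds with an extra factor $(\log n)^{3/2}$.*

*In (a), and in (b) when $s>d/2$, the learning rate $\nu=1/n$ also suffices.*

**Proof** *Validation.* Condition on the training sample and the trees. There are $O(\log n)$ candidates. Let $r_t=\|[F_t]-f\|_P^2$, and let $\hat r_t$ be the validation error of $[F_t]$ minus that of $f$. Then $\hat r_t$ has mean $r_t$ and variance at most $4(M^2+\sigma^2)r_t/n$.

Hence $\Delta=\max_t(\hat r_t-r_t)^2/r_t$ has expectation $O((\log n)/n)$. Since $|\hat r_t-r_t|\le(r_t+\Delta)/2$, the selected candidate has risk at most $3\min_tr_t+2\Delta$. For each $\alpha$, some candidate has $\tau\asymp\tau_n(\alpha)$. So $\hat F$ inherits the rates of Theorems 6 and 7.

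*Embeddings.* For integers $m\ge k\ge0$, put $\kappa(m,k)=(m+k)!/(m-k)!$, and put $\kappa(m,k)=0$ for $m<k$. The derivatives $e_m^{(k)}$ are orthogonal for the weight $(x(1-x))^k$, with squared norms $\kappa(m,k)$. Moreover,
$$(-1)^k\big((x(1-x))^ke_m^{(k)}\big)^{(k)}=\kappa(m,k)e_m .$$
Integration by parts produces no boundary terms, because of the weight. Bessel's inequality then gives, for a multi-index $k$,
$$\sum_jf_j^2\prod_i\kappa(j_i,k_i)\le\|\partial^kf\|_0^2 .$$
Now $\sum_{k\le s}\kappa(m,k)\gtrsim(1+m)^{2s}$. In case (a), summing over $k\in\{0,\dots,s\}^d$ bounds $\|f\|_{W^s}$. In case (b), summing over the multi-indices with at most one nonzero entry bounds $\sum_j(1+|j|_\infty)^{2s}f_j^2$. This bounds $\|f\|_{W^{s/d}}$, because $\omega_j\le(1+|j|_\infty)^d$. Both upper bounds follow.

*Lower bound.* Consider the functions $\psi_j=\prod_{i\le D}\sqrt2\cos(\pi j_ix_i)$ with all $j_i\ge1$ and $\prod_ij_i\le R$. There are $N\asymp R(\log R)^{D-1}$ of them. Choose $R$ with $NR^{2s}\asymp n$, and consider the targets
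$$\frac{\delta}{\sqrt n}\sum_j\pm\psi_j .$$
For each fixed $k$, the functions $\partial^k\psi_j$ are orthogonal. So the mixed Sobolev norms of these targets are $O(\delta)$, and so are their supremum norms, by the Sobolev embedding in each variable. They lie in the class when $\delta$ is a small constant.

Changing one sign changes the law of the data by Kullback–Leibler divergence $O(\delta^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a worst-case risk of order at least $N/n\asymp\rho_n(s)$. ∎

The minimax rate in case (b) is $n^{-2s/(2s+d)}$ (Stone, 1982), so that bound is optimal up to a power of $\log n$.

## 4 Discussion

The results have three main limitations. The splits are random, and we prove nothing about trees that choose their splits greedily. The learning rate is polynomially small in $n$, so the number of trees is large: $O(n^2)$ when $\alpha>1/2$. The design density is smooth and positive, and the constants depend on it and on the dimension.

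The proof identifies what allows high orders of smoothness to be used at the boundary. A leaf mean divides by the mass of its cell, which gives extra weight to splits near the edge of the cube. In Theorem 1 this produces the factor $x(1-x)$ of Legendre's equation, whose eigenfunctions are polynomials and impose no boundary conditions on a smooth target. Theorem 2 shows that a smooth dependent design preserves this property.

The three parameters of boosting play separate roles in the bounds. Depth fixes the order of interaction. Training time sets the resolution and adapts to the smoothness. The learning rate controls the roughness left by individual trees, through (9). It remains open how large the learning rate can be at a given smoothness, and whether greedy splitting preserves these rates.
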